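# Riemannian Laplace Approximation with the Optimally Scaled Monge Metric in Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The Riemannian Laplace Approximation moves Gaussian samples along the geodesics of a chosen metric. Yu et al. (2024) found the Fisher metric more accurate than the cheaper Monge metric, and left open how the latter should be scaled. We solve the scaling problem for Bayesian logistic regression with $D$ parameters, $N\le D^2$ observations, a Gaussian prior and any design of bounded leverage. We precondition the Monge metric with the Hessian, apply their logarithmic map, and recentre the samples at the Hausdorff MAP. For every scaling $\alpha/D$ we determine the worst-case total variation error of this method up to constants. As $N$ grows, the error vanishes if and only if $N\gg D^{3/2}$ and $\alpha=\alpha_*+o(\sqrt N/D)$, for an explicit constant $\alpha_*\approx14.87$. Without the logarithmic map no scaling works in this range. The Fisher metric needs $N\gg D^2$ in the worst case, whatever starting point and covariance it is given. In high dimensions the ranking of the two metrics is thus reversed.

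## 1 INTRODUCTION

The Laplace approximation (LA) replaces a posterior by a Gaussian at its mode (Tierney and Kadane, 1986). With $D$ parameters and $N$ observations its total variation error is typically of order $D/\sqrt N$, so in general it needs $N\gg D^2$ (Katsevich, 2023a,b). The cause is skewness, which is small in any one direction but accumulates over the dimensions.

Bergamin et al. (2023) made the approximation more flexible by using Gaussian samples as initial velocities of geodesics in the Monge metric of Hartmann et al. (2022). Yu et al. (2024) showed that this is biased even for Gaussian targets and proposed two repairs: a logarithmic map, and the Fisher metric. The Fisher metric did best in their experiments, including all of those on logistic regression. They suggested that the Monge metric suffers from the relative scaling of its two terms, and stated the choice of scaling as an open problem.

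We solve this problem for logistic regression in the range $N\le D^2$, assuming only a Gaussian prior and bounded leverage. Once the metric is preconditioned and the logarithmic map is applied, the scaling acts as a dial for skewness, and exactly one setting reproduces the skewness of the posterior. This setting does not depend on the data. After recentring, its worst-case error is of order $\min\{1,D^{3/2}/N\}$, and we prove matching upper and lower bounds for every other setting too. We also show that the Fisher metric overshoots the skewness, so that no starting point or covariance takes it past $N\asymp D^2$.

The closest work on the limits of these approximations is by David (2026). He proves Wasserstein gaps for the Fisher metric, with free starting point and covariance, in non-identifiable models of fixed dimension. Our lower bound for that metric uses flat coordinates as he does, but concerns a regular model of growing dimension. Da Costa et al. (2026) show that exact metrics exist if they may be built from an exact transport to the target.

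Other approximations are known to pass $N\asymp D^2$. Katsevich and Katsevich (2026) obtain error $D^{L+1}/N^L$ with polynomial maps that use $2L+1$ derivatives. Peiretti and Kasprzak (2026) obtain $D^{3/2}/N$, up to logarithmic and model-dependent factors, with a reweighted Gaussian sampled by rejection. Both analyses rely on operator norms of the normalized derivative tensors. These are unbounded in our class: for a one-way layout the third and fourth grow like $\sqrt D$ and $D$. Our bound contains neither these norms nor logarithms.

## 2 PRELIMINARIES

### 2.1 Bayesian logistic regression

Take covariates $X_i\in\mathbb R^D$, labels $y_i\in\{0,1\}$ and a prior precision $\lambda>0$. With $A(t)=\log(1+e^t)$, the posterior $\pi$ has log-density
$$\ell(\theta)=\sum_{i=1}^N\big[y_iX_i^\top\theta-A(X_i^\top\theta)\big]-\tfrac\lambda2|\theta|^2+\text{const}.$$
The *Fisher metric* of Yu et al. (2024) is here $G(\theta)=-\nabla^2\ell(\theta)$. We write $\hat\theta$ for the maximum a posteriori (MAP) estimate and $H=G(\hat\theta)$. The *Hausdorff MAP* $\bar\theta$ is a maximizer of $\pi(\theta)/\sqrt{\det G(\theta)}$.

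Fix $K\ge8$. Let $\mathcal C=\mathcal C_K(D,N)$ be the class of these posteriors with *bounded leverage*, meaning
$$X_i^\top G(\theta)^{-1}X_i\le KD/N\qquad\text{for all }i\text{ and }\theta\in\{\hat\theta,\bar\theta\}.\tag{1}$$
The sum of these numbers, weighted by $A''(X_i^\top\theta)$, is always at most $D$. So (1) asks that no observation be much more influential than it would be in a balanced design. Nothing is assumed about how the data were generated.

Throughout, $c$, $C$ and $N_0$ are positive constants depending at most on $K$, and TV is the total variation distance.

### 2.2 Riemannian LA

A Riemannian Laplace Approximation (RLA) draws a Gaussian velocity $v$ at a starting point $p$ and returns $\mathrm{Exp}_p(v)$, the position of the geodesic at time one. We keep the names used by Yu et al. (2024).

- **RLA-B** uses the Monge metric $I+\nabla\ell\nabla\ell^\top$, with $p=\hat\theta$ and $v\sim\mathcal N(0,H^{-1})$.
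- **RLA-BLog** draws a point from $\mathcal N(\hat\theta,H^{-1})$ and takes $v$ to be its logarithmic map in the Monge metric of that Gaussian. It then proceeds as RLA-B.
- **RLA-F** uses the metric $G$, by default with $p\in\{\hat\theta,\bar\theta\}$ and $v\sim\mathcal N(0,G(p)^{-1})$.

## 3 SCALING THE MONGE METRIC

### 3.1 Principle and algorithm

For $\alpha\ge0$ we use the metric
$$G_\alpha(\theta)=H+\frac\alpha D\,\nabla\ell(\theta)\nabla\ell(\theta)^\top.\tag{2}$$
Replacing the identity by $H$ makes the method affine equivariant. A similar preconditioning was used for MCMC by Williams et al. (2024). After whitening by $H$, the Monge metric of the Gaussian is rotationally symmetric. Its shortest paths from the mode are therefore rays, and its logarithmic map has the closed form
$$\mathrm{Log}(z)=z\int_0^1\sqrt{1+ks^2}\,ds,\qquad k=\alpha|z|^2/D.\tag{3}$$

> **Algorithm 1.** Scaled and recentred RLA-BLog.
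> 1. Compute $\hat\theta$, $H$ and $\bar\theta$.
> 2. Draw $Z\sim\mathcal N(0,I_D)$.
> 3. Set $\Theta=\mathrm{Exp}_{\hat\theta}\big(H^{-1/2}\mathrm{Log}(Z)\big)$ in the metric $G_\alpha$.
> 4. Return $\Theta-\mathbb E\Theta+\bar\theta$.

Denote the law of the output by $q_\alpha$. Its accuracy is governed by
$$b(\alpha)=\int_0^1\frac{\sqrt{1+\alpha s^2}-1}{\sqrt{1+\alpha s^2}+1}\,ds,\tag{4}$$
which has positive derivative and increases from $0$ to $1$. Define $\alpha_*$ by $b(\alpha_*)=1/3$. Evaluating the integral gives $\alpha_*=\sinh^2t\approx14.87$, where $t$ is the positive root of $\sinh t=3(t-\tanh(t/2))$.

### 3.2 Theoretical basis

The proofs of all theorems are in the Supplement.

**Theorem 1.** *For all $D,N\ge1$, $\alpha\ge0$ and $\pi\in\mathcal C$,*
$$\mathrm{TV}(q_\alpha,\pi)\le C\left(|1-3b(\alpha)|\frac D{\sqrt N}+\frac{D^{3/2}}N+\sqrt{\frac DN}\right).$$

For $N\le D^2$ the second term dominates the third. The bound is then sharp for every scaling.

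**Theorem 2.** *For $N_0\le N\le D^2$ and all $\alpha\ge0$,*
$$\sup_{\pi\in\mathcal C}\mathrm{TV}(q_\alpha,\pi)\asymp\min\left\{1,\ |1-3b(\alpha)|\frac D{\sqrt N}+\frac{D^{3/2}}N\right\},$$
*with constants depending only on $K$. In particular, let $N\to\infty$ with $N\le D^2$ and $\alpha=\alpha(D,N)$. The worst-case error tends to zero if and only if $N/D^{3/2}\to\infty$ and $\alpha=\alpha_*+o(\sqrt N/D)$.*

**Example.** Divide the observations into $D$ equal groups, each with its own parameter and success frequency $1/4$. A whitened coordinate of the posterior has negative log-density $t^2/2+c_3t^3/6+\cdots$, with $c_3\asymp\sqrt{D/N}$. To first order and up to a shift, each law below has coordinates $Z_j-\frac b2c_3Z_j^2$.

| Law | Euclidean LA | Posterior | RLA-F | Algorithm 1, large $D$ |
|---|---|---|---|---|
| $b$ | $0$ | $1/3$ | $1/2$ | $b(\alpha)$ |

The gap between $1/3$ and $1/2$ is the classical one between likelihood-normalizing and variance-stabilizing parameterizations (Hougaard, 1982; Kass, 1984). The unscaled Monge metric corresponds here to $\alpha\asymp N$, so it has $b\approx1$ and produces three times the correct skewness.

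### 3.3 Computation

After $H$ has been factorized, one evaluation of the geodesic equation needs a gradient and a Hessian-vector product, at cost $O(ND+D^2)$. No matrix is inverted along the path.

The vector $\mathbb E\Theta$ is needed only once. It can be replaced by the average of $\Theta-H^{-1/2}Z$ over $\lceil N/D\rceil$ independent pilot draws. Theorem 1 then holds in expectation over those draws (Section 9.1).

## 4 LIMITS OF THE OTHER VARIANTS

Scaling alone does not repair RLA-B.

**Theorem 3.** *Let $N_0\le N\le D^2$ and $\alpha\ge0$. RLA-B with the metric $G_\alpha$ has worst-case error at least $c$ over $\mathcal C$, with or without recentring at $\bar\theta$.*

The Fisher metric meets the same barrier as a Gaussian, even when its free choices are made with full knowledge of the posterior.

**Theorem 4.** *For all $N\ge N_0$ and $D\ge1$ there is $\pi\in\mathcal C$ such that*
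$$\mathrm{TV}(q,\pi)\ge c\min\{1,D/\sqrt N\}$$
*whenever $q$ is*

1. *any Gaussian;*
2. *RLA-F with any starting point and any Gaussian law of the velocity; or*
3. *any translate of either default version of RLA-F.*

The third case shows that the recentring of Algorithm 1 does not rescue the default versions of RLA-F.

## 5 DISCUSSION AND CONCLUSIONS

**Main observation.** For $D^{3/2}\ll N\le D^2$, Algorithm 1 with $\alpha=\alpha_*$ is accurate uniformly over $\mathcal C$, while RLA-F and RLA-B are not. Exactness for Gaussian targets, which RLA-BLog has at every scaling, does not reveal this difference.

**Scope.** The results concern exact geodesics and the worst case over $\mathcal C$. We report no experiments and make no claim about neural networks. For $N>D^2$ we do not prove that Theorem 1 is sharp. The exponent $3/2$ is optimal among scalings of Algorithm 1, and other covariances or position-dependent scalings might improve it.

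**Recommendations.** For large logistic regression models, the theory supports preconditioning the Monge metric, weighting its gradient term by $14.87/D$, using the closed-form logarithmic map, and recentring.

---

# Supplementary Materials

## 6 CONTENTS

Section 7 fixes notation. Section 8 expands the Jacobian of the geodesic map in Frobenius norm, uniformly in $\alpha$. This is the main estimate. Section 9 proves the theorems.

We use Pinsker's inequality, the Gaussian Poincaré and concentration inequalities, Kirszbraun's extension theorem, and the following three results.

- **Bakry–Émery** (see Bakry et al., 2014). If $-\nabla^2\log p\succeq I/3$, then $\mathrm{KL}(q\|p)\le\frac32\mathbb E_q|\nabla\log(q/p)|^2$. Under $p$, an $L$-Lipschitz function exceeds its median by $t$ with probability at most $Ce^{-ct^2/L^2}$.
- **Prékopa.** For a log-concave law $p$ and a convex set $E$, the function $t\mapsto p(tE)$ is log-concave on $(0,\infty)$.
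- **Kontorovich (2024, Theorem 1).** For probability measures $P_j,Q_j$,
$$\mathrm{TV}\Big(\bigotimes_jP_j,\bigotimes_jQ_j\Big)\ge c\min\Big\{1,\Big(\sum_j\mathrm{TV}(P_j,Q_j)^2\Big)^{1/2}\Big\}.\tag{5}$$

## 7 NOTATION AND BASIC BOUNDS

We work in the coordinates $\theta=\hat\theta+H^{-1/2}x$. Let $\gamma$ be the law of $Z\sim\mathcal N(0,I)$, let $F_\#\gamma$ be the law of $F(Z)$, and let $J_F$ be the Jacobian of $F$. Put $a_i=H^{-1/2}X_i$ and $w_i=A''(X_i^\top\hat\theta)\le1/4$. The negative log-posterior is the convex function
$$V(x)=\tfrac12|x|^2+\sum_iw_if_i(a_i^\top x),\qquad\sum_iw_ia_ia_i^\top\preceq I,$$
where $f_i(0)=f_i'(0)=0$ and $1+f_i''(t)=A''(X_i^\top\hat\theta+t)/w_i$. Since $|A'''|,|A''''|\le A''$, we have $|f_i'''(0)|\le1$ and
$$\tfrac13\le1+f_i''\le3,\qquad|f_i'''|,|f_i''''|\le3\qquad\text{on }[-1,1].$$

Take any $\varepsilon\ge\max_i|a_i|$ and any $d\in[1,D]$ with $d\ge\sum_iw_i|a_i|^2$, and set $\delta=\varepsilon^2\sqrt d$.

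**Norms.** For $\rho\in\mathbb R^N$ let $|\rho|_p=(\sum_iw_i|\rho_i|^p)^{1/p}$ and $|\rho|_\infty=\max_i|\rho_i|$. For $x\in\mathbb R^D$ let $\|x\|_p=|(a_i^\top x)_i|_p$. Then
$$\|x\|_2\le|x|,\qquad\|x\|_\infty\le\varepsilon|x|,\qquad\|x\|_4^2\le\|x\|_\infty|x|,\qquad\Big|\sum_iw_i\rho_ia_i\Big|\le|\rho|_2.\tag{6}$$
The matrix $E=\sum_iw_i\rho_ia_ia_i^\top$ satisfies
$$\|E\|_{\rm op}\le|\rho|_\infty,\qquad\|E\|_F\le\varepsilon|\rho|_2,\qquad\|E\|_{S_4}:=(\operatorname{tr}E^4)^{1/4}\le\sqrt\varepsilon\,|\rho|_4.\tag{7}$$
For the last two bounds, Jensen's inequality gives $|u^\top Eu|^p\le\sum_iw_i|\rho_i|^p(a_i^\top u)^2$ for unit $u$, and we sum over an eigenbasis.

Write $T_x=\nabla^3V(x)$ and $T=T_0$, with square brackets for contraction with vectors or matrices. If $\|x\|_\infty\le1$, then (6), (7) and duality give, for all vectors $y,y'$ and matrices $E$,
$$\|T_x[y]\|_F\le3\varepsilon|y|,\qquad|T_x[E]|\le3\varepsilon\|E\|_F,\qquad|T_x[y,y']|\le3\|y\|_4\|y'\|_4.\tag{8}$$
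For $T$ the factor $3$ can be dropped.

**Gaussian moments.** For $z\ne0$ define
$$r=|z|,\qquad M=\|z\|_4^2,\qquad\mu=M/r,\qquad\nu=\big(|T[z,z,z]|+M^2\big)/r^2.$$
Take $z=Z$. For $p\ge2$ we have $\mathbb E\|Z\|_p^p\le C_p\varepsilon^{p-2}d$. Minkowski's inequality gives $\mathbb EM^4\le C\varepsilon^4d^2$, and Poincaré's inequality gives $\mathbb E\,T[Z,Z,Z]^2\le9\,\mathbb EM^2$. Since $|Z|$ and $Z/|Z|$ are independent, homogeneity yields
$$\|M\|_{L^2}\le C\varepsilon\sqrt d,\qquad\|\mu\|_{L^2}\le C\varepsilon,\qquad\|\nu\|_{L^2}\le C(\varepsilon\sqrt d+\varepsilon^2d)/D.\tag{9}$$
The term $\varepsilon\sqrt d$ in the last bound is absent if $T=0$.

**The good set.** For a small absolute constant $\eta$ let
$$\Omega=\{z:\|z\|_\infty\le\eta,\ \varepsilon M\le\eta\}.$$
This set is convex. On it $\mu\le\eta$ and $\mu^2\le\nu\le2\mu$.

Call a quantity *negligible* if it is $O(N^{-p})$ for every $p$. Suppose that
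$$N^{-1}\le\varepsilon^2\le KN^{-1/3},\qquad\delta\le\delta_0,\tag{10}$$
for a sufficiently small constant $\delta_0$. This forces $N\ge1/\delta_0$. The seminorm $\|\cdot\|_4$ is $\sqrt\varepsilon$-Lipschitz, so Gaussian concentration and a union bound give $\gamma(\Omega^c)\le CNe^{-c/\varepsilon^2}$, which is negligible.

## 8 GEODESIC ODE

Let $\Phi(z)=\mathrm{Exp}_0(\mathrm{Log}(z))$ in the metric $I+\beta\nabla V\nabla V^\top$, where $\beta=\alpha/D$. The metric is complete, so $\Phi$ is smooth on $\mathbb R^D$. Geodesics satisfy
$$\ddot x=-\frac{\beta\,\dot x^\top\nabla^2V\dot x}{1+\beta|\nabla V|^2}\,\nabla V.$$

Fix $z\ne0$ and put
$$k=\beta r^2,\qquad\omega(s)=\sqrt{1+ks^2},\qquad\kappa(s)=k/\omega(s)^2\le s^{-2}.$$
By (3), $x(s)=\Phi(sz)$ is the geodesic with initial velocity $z$ evaluated at time $\int_0^s\omega$. Hence $x(0)=0$, $x'(0)=z$ and
$$x''-\kappa s\,x'+\Lambda\nabla V(x)=0,\qquad\Lambda=\frac{kE_1}{1+kE_2},\tag{11}$$
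where $E_1=x'^\top\nabla^2V(x)x'/r^2$ and $E_2=|\nabla V(x)|^2/r^2$. For a Gaussian target, $x(s)=sz$ and $\Lambda=\kappa$.

Let $\hat z=z/r$ and $\Pi=I-\hat z\hat z^\top$. The linearization of (11) at the Gaussian target is the operator
$$\mathcal Lu=\mathcal L_\perp u+2\kappa s\,\hat z\hat z^\top(u'-\kappa su),\qquad\mathcal L_\perp u=u''-\kappa su'+\kappa u.$$

**Lemma 1.** *Let $u$ be smooth and vector or matrix valued on $[0,s_0]$, with $u(0)=u'(0)=0$. In the Euclidean, operator or Frobenius norm,*
$$[u]:=\sup_s\|u'(s)\|/s\le4\sup_s\|\mathcal Lu(s)\|.$$
*The same bound holds with $\mathcal L_\perp$ in place of $\mathcal L$, and for the component along $\hat z$ alone.*

*Proof.* Suppose $\mathcal L_\perp y=f$. Then $W=sy'-y$ satisfies $(W/\omega)'=sf/\omega$, so
$$W(s)=\int_0^s\frac{\omega(s)}{\omega(\sigma)}\,\sigma f(\sigma)\,d\sigma,\qquad y(s)=s\int_0^s\frac{W(\sigma)}{\sigma^2}\,d\sigma.\tag{12}$$
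Since $\omega(s)/\omega(\sigma)\le s/\sigma$, both $\|W\|$ and $\|y\|$ are at most $s^2\sup\|f\|$. Thus $[y]\le2\sup\|f\|$.

On the range of $\Pi$ we have $\mathcal L=\mathcal L_\perp$. Along $\hat z$, the equation $\mathcal Ly=f$ reads $(y'+\kappa sy)'=f$, that is, $(\omega y)'=\omega\int_0^sf$. This again gives $\|y\|\le s^2\sup\|f\|$ and $[y]\le2\sup\|f\|$. Add the two components. ∎

For $f=-\kappa s^2$, formula (12) gives $W=-(\omega-1)^2/k$. Denote the solution by $y_*$. Comparing with (4),
$$y_*(1)=-b(k),\qquad|y_*(s)|\le s^2.\tag{13}$$

**Proposition 1.** *If $\eta$ is small enough, then for all $\alpha\ge0$, $z\in\Omega\setminus\{0\}$ and $s\in[0,1]$:*

*(a) $|x'(s)-z|\le CsM$, $\ \|x(s)\|_\infty\le C\eta s$ and $|\Lambda-\kappa|\le C\kappa s\nu$;*

*(b) $\|J_\Phi(z)-I\|_{\rm op}\le1/8$;*

*(c) $\|J_\Phi(z)-I+b(k)T[z]\|_F\le C(\mu+\varepsilon M+\sqrt D\,\nu)$.*

*Here $C$ is absolute and independent of $\eta$.*

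*Proof.* Write $u=x-sz$, $g=\nabla V(x)-x$ and $B=\nabla^2V(x)-I$.

*Step 1: the path.* If $M=0$ then $u\equiv0$. Otherwise, as $u''(0)=0$, the bound $|u'(s)|\le LMs$ holds on some interval $[0,s_0]$. Here $L\ge1$ is an absolute constant to be chosen, and $\eta$ is small depending on $L$. The implied constants in this step do not depend on $L$.

On this interval, (6) and $\varepsilon M\le\eta$ give $\|u'\|_4^2\le L^2\eta M\le M$. Therefore
$$\|x'\|_4\le2\sqrt M,\qquad\|x\|_4\le2s\sqrt M,\qquad\|x\|_\infty\le2L\eta s\le1.$$
Using $|f_i'(t)|\le\frac32t^2$, $|f_i''(t)|\le3|t|$ and (6), we get
$$|g|\le Cs^2M,\qquad|Bz|+|Bx'|\le CsM,\qquad|T_x[x',x']|\le CM.\tag{14}$$
It follows that
$$E_1=1+\frac{2\hat z^\top u'}r+\frac{z^\top Bz}{r^2}+O(L^2s^2\mu^2),\qquad E_2=s^2+\frac{2s\,\hat z^\top(u+g)}r+O(L^2s^4\mu^2).$$
Both $E_1-1$ and $\kappa(E_2-s^2)$ are $O(Ls\mu)$, and $\Lambda=\kappa E_1/(1+\kappa(E_2-s^2))$. Hence
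$$\frac{\Lambda-\kappa}\kappa=\frac2r\hat z^\top(u'-\kappa su)+\phi+O(L^2s^2\mu^2),\qquad\phi=\frac{z^\top Bz-2\kappa s\,z^\top g}{r^2}=O(s\mu).\tag{15}$$
(When $\alpha=0$ we have $\Phi=\mathrm{id}$ and there is nothing to prove.)

Equation (11) says that $\mathcal L_\perp u+\kappa g+(\Lambda-\kappa)(sz+u+g)=0$. Substituting (15) and using $\kappa s^2\le1$,
$$\mathcal Lu=-\kappa g-\kappa s\phi z+O(L^2\mu M).\tag{16}$$
Once $L^2\eta\le1$, the right side is $O(M)$. Lemma 1 gives $[u]\le C_1M$ with $C_1\ge1$ independent of $L$. Choose $L=2C_1$. By continuity the assumed bound extends to $[0,1]$. This proves the first two claims of (a), and gives $\|B\|_{\rm op}\le C\eta s$.

*Step 2: the radial component.* We have $B-sT[z]=\sum_iw_i\rho_ia_ia_i^\top$ with $|\rho_i|\le|a_i^\top u|+\frac32(a_i^\top x)^2$. Thus $|\rho|_2\le Cs^2M$, and
$$\|B-sT[z]\|_F\le Cs^2\varepsilon M,\qquad|z^\top Bz|\le s|T[z,z,z]|+Cs^2M^2\le Cs\nu r^2.\tag{17}$$
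Integrating $(z^\top g)'=z^\top Bz+(Bz)^\top u'$ gives $|z^\top g|\le Cs^2\nu r^2$. So $|\phi|\le Cs\nu$, and (16) gives $|\hat z^\top\mathcal Lu|\le C\nu r$. Lemma 1 yields $[\hat z^\top u]\le C\nu r$. Now (15) proves the last claim of (a).

*Step 3: Jacobi fields.* Let $z$ move on its sphere, which keeps $k$ fixed. The derivative of $x(s)$ is the matrix $Y(s)=sJ_\Phi(sz)\Pi$. Differentiating (11),
$$Y''-\kappa sY'+\Lambda(I+B)Y+\nabla V(x)\,\partial\Lambda=0,\qquad\partial\Lambda=\frac{k(\partial E_1-\Lambda\,\partial E_2)}{1+kE_2},$$
where $\partial$ is the derivative along the sphere, written as a row vector.

Put $U=Y-s\Pi$. Then $U(0)=U'(0)=U''(0)=0$, so $\|U'(s)\|_{\rm op}\le s$ on some interval $[0,s_0]$. There, (14) and $z^\top\Pi=0$ give
$$r^2\partial E_1=2x'^\top(I+B)Y'+T_x[x',x']^\top Y=2z^\top U'+O(sM),$$
$$r^2\partial E_2=2\nabla V(x)^\top(I+B)Y=2s\,z^\top U+O(s^3M).$$
Both $\Lambda$ and $k/(1+kE_2)$ equal $\kappa(1+O(s\mu))$. Consequently
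$$\partial\Lambda=\frac\kappa r\big[2\hat z^\top(U'-\kappa sU)+O(s\mu)\big],\qquad\nabla V(x)=sr\big[\hat z+O(s\mu)\big].$$
Their product $\nabla V(x)\,\partial\Lambda$ is $2\kappa s\,\hat z\hat z^\top(U'-\kappa sU)+R$. The remainder $R$ has rank at most two and operator norm $O(\mu)$, so also $\|R\|_F\le C\mu$. Since $\mathcal L_\perp(s\Pi)=0$, we obtain
$$\mathcal LU=-\kappa BY-(\Lambda-\kappa)(I+B)Y-R.\tag{18}$$
The right side has operator norm $O(\eta)$. By Lemma 1 and continuity, $\|U'(s)\|_{\rm op}\le C\eta s$ on all of $[0,1]$.

In the radial direction, $J_\Phi(z)z=x'(1)$. Thus
$$J_\Phi(z)=I+U(1)+u'(1)\hat z^\top/r,\tag{19}$$
where the last term has rank at most one and norm $O(\mu)$. This proves (b).

*Step 4: the Frobenius norm.* Let $U_1=y_*(s)\,\Pi T[z]\Pi$ and $U_2=U-U_1$. From (18),
$$\mathcal LU_2=-\kappa s\big(B-s\Pi T[z]\big)\Pi-\kappa BU_1-\kappa BU_2-(\Lambda-\kappa)(I+B)Y-R.$$
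We bound the five terms in Frobenius norm.

- The first is $O(\varepsilon M+\mu)$, by (17) and $|T[z]\hat z|\le\mu$.
- The second is at most $\|B\|_{S_4}\|T[z]\|_{S_4}\le C\varepsilon M$, by (7) and (13).
- The third is at most $C\eta[U_2]$.
- The fourth is $O(\sqrt D\,\nu)$, by (a).
- The fifth is $O(\mu)$.

Apply Lemma 1 and absorb the third term into the left side. This gives $[U_2]\le C(\mu+\varepsilon M+\sqrt D\,\nu)$. Finally $\|T[z]-\Pi T[z]\Pi\|_F\le2\mu$, so (13) and (19) give (c). ∎

We also need a crude global bound that is uniform in $\alpha$:
$$|\Phi(z)|\le6(1+r)^2.\tag{20}$$
The geodesic to $\Phi(z)$ has length at most $r+\sqrt\beta r^2$, and its length bounds both $|\Phi(z)|$ and $\sqrt\beta\,V(\Phi(z))$. If $\beta\le1$, use the first bound. If $\beta>1$, use the second together with $V(x)\ge|x|/6$ for $|x|\ge1$, which holds when $\varepsilon\le1$.

## 9 PROOFS

### 9.1 Theorem 1

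Take $\varepsilon^2=KD/N$ and $d=D$, so that $\delta=KD^{3/2}/N$. The theorem is trivial if $\delta>\delta_0$. Otherwise $D\le N^{2/3}$ and (10) holds.

We first turn Jacobian estimates into total variation estimates, using the Gaussian change of variables formula in the form familiar from Ramer (1974).

**Lemma 2.** *Suppose $F-\mathrm{id}$ and $S-\mathrm{id}$ are $\frac18$-Lipschitz, and $S$ is $C^1$ with $\|J_S(x)-J_S(y)\|_F\le|x-y|$. Then*
$$\mathrm{TV}(F_\#\gamma,S_\#\gamma)^2\le C\big(|\mathbb E(F-S)(Z)|^2+\mathbb E\|J_F(Z)-J_S(Z)\|_F^2\big).$$

*Proof.* Write $S^{-1}\circ F=\mathrm{id}+w$. Then $|w|\le\frac87|F-S|$ and, almost everywhere,
$$J_w(z)=J_S(z+w)^{-1}\big(J_F(z)-J_S(z+w)\big).$$
So $\|J_w\|_{\rm op}\le\frac13$ and $\|J_w\|_F\le\frac87(\|J_F-J_S\|_F+|w|)$. A change of variables and Gaussian integration by parts give
$$\mathrm{KL}\big((\mathrm{id}+w)_\#\gamma\,\|\,\gamma\big)=\mathbb E\big[\tfrac12|w|^2+\operatorname{tr}J_w-\log\det(I+J_w)\big]\le\mathbb E\big[\tfrac12|w|^2+\|J_w\|_F^2\big].$$
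The inequality uses $|\operatorname{tr}J_w^j|\le3^{2-j}\|J_w\|_F^2$ for $j\ge2$. Conclude with Pinsker's inequality and with Poincaré's inequality for $F-S$. ∎

**The Hausdorff MAP.** Let $m=H^{1/2}(\bar\theta-\hat\theta)$. For a moment, whiten at $\bar\theta$ instead of $\hat\theta$. By (1), the bounds of Section 7 on second and third derivatives hold there too. Stationarity gives $\nabla V=-\frac12\nabla^3V[I]$ at $\bar\theta$, a vector of length at most $\frac12\varepsilon\sqrt D$. The Hessian lies between $I/3$ and $3I$ within distance $1/\varepsilon$, so by convexity the MAP is within distance $2\varepsilon\sqrt D$.

Back in our coordinates, this gives $|m|\le4\varepsilon\sqrt D$ and $\|m\|_\infty\le4\delta$. With $B_m=\nabla^2V(m)-I$, stationarity, (7) and (8) yield
$$\|B_m\|_F\le12\delta,\qquad\nabla V(m)=-\tfrac12T_m\big[(I+B_m)^{-1}\big]=-\tfrac12T_m[I]+O(\delta).\tag{21}$$

**A quadratic comparison map.** Choose a smooth $\chi$ with $\chi(t)=t^2/2$ for $|t|\le\eta$, $|\chi'|\le1/24$ and $|\chi''|\le1$. For $b\in[0,1]$ define
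$$S_b(z)=m+z-b\sum_iw_if_i'''(a_i^\top m)\big(\chi(a_i^\top z)-\tfrac12|a_i|^2\big)a_i.$$
By (7), $S_b$ satisfies the assumptions on $S$ in Lemma 2. The vector $\mathbb ES_b(Z)-m$ is negligible. On $\Omega$,
$$S_b(z)=m+z-\tfrac b2\big(T_m[z,z]-T_m[I]\big),\qquad\|S_b(z)\|_\infty\le C(\eta+\delta)\le\tfrac14.$$
This is a truncated Cornish–Fisher map, of the same kind as the polynomial maps of Katsevich and Katsevich (2026). We bound its error with the log-Sobolev inequality, as Kasprzak et al. (2025) do for the Euclidean LA.

**Lemma 3.** $\mathrm{TV}\big((S_{1/3})_\#\gamma,\pi\big)\le C\delta$.

*Proof.* Write $S=S_{1/3}$. Define $\tilde V$ like $V$, but with each $f_i''$ extended continuously by constants outside $[-1,1]$. Then $I/3\preceq\nabla^2\tilde V\preceq3I$, and $\tilde V=V$ where $\|x\|_\infty\le1$. Let $\tilde\pi\propto e^{-\tilde V}$.

Up to a constant, the log-density ratio of $S_\#\gamma$ to $\tilde\pi$ at $S(z)$ is
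$$\Gamma(z)=\tilde V(S(z))-\tfrac12|z|^2-\log\det J_S(z).$$
The Bakry–Émery and Pinsker inequalities give $\mathrm{TV}(S_\#\gamma,\tilde\pi)\le C\|\nabla\Gamma(Z)\|_{L^2}$. Since $|\nabla\Gamma(z)|\le C(N+|z|)$, the contribution of $\Omega^c$ is negligible.

Put $v=-\frac16(T_m[z,z]-T_m[I])$. On $\Omega$, Taylor expansion at $m$, together with (6), (8) and (21), gives $\nabla V(S(z))=z-2v+\zeta$, where
$$|\zeta|\le C\big(\delta+|B_m(z+v)|+\|z\|_4\|v\|_4+\|v\|_4^2+\|z+v\|_6^3\big).$$
Also $J_S=I-\frac13T_m[z]$, so
$$\nabla\log\det J_S=-\tfrac13T_m[J_S^{-1}]=-\tfrac13T_m[I]+O(\varepsilon^2r).$$
In $\nabla\Gamma=J_S\nabla V(S)-z-\nabla\log\det J_S$, the leading terms add up to $-2v-\frac13T_m[z,z]+\frac13T_m[I]=0$. What remains is
$$\nabla\Gamma=\tfrac23T_m[z,v]+J_S\zeta+O(\varepsilon^2r).$$

For fixed $a$, the variable $a^\top v(Z)$ is a centred Gaussian quadratic form. Its $L^p$ norm is at most $C_p\|T_m[a]\|_F\le C_p\varepsilon|a|$. Hence $\mathbb E\|v\|_p^p\le C_p\varepsilon^{2p-2}D$ and $\mathbb E|B_m(Z+v)|^2\le C\|B_m\|_F^2$. Together with $\mathbb E\|Z\|_p^p\le C_p\varepsilon^{p-2}D$, this shows that every remaining term is $O(\delta)$ in $L^2$. Thus $\mathrm{TV}(S_\#\gamma,\tilde\pi)\le C\delta$.

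It remains to compare $\tilde\pi$ with $\pi$. Let $p(t)$ and $\tilde p(t)$ be the probabilities of $\{\|x\|_\infty\le t\}$ under $\pi$ and $\tilde\pi$. The bound just proved gives $\tilde p(1/4)\ge1/2$. Since $\|\cdot\|_\infty$ is $\varepsilon$-Lipschitz, $1-\tilde p(1/2)$ is negligible. By Prékopa's theorem,
$$p(N)\le p(1)\left(\frac{p(1)}{p(1/2)}\right)^{2N}=p(1)\left(\frac{\tilde p(1)}{\tilde p(1/2)}\right)^{2N},$$
so $p(N)-p(1)$ is negligible.

The function $x^\top\nabla V(x)$ is nonnegative and has mean $D$ under $\pi$. It is at least $|x|/(3\varepsilon)$ when $|x|\ge1/\varepsilon$. Markov's inequality gives
$$1-p(N)\le\pi(|x|>N/\varepsilon)\le3D\varepsilon^2/N\le3\delta.$$
So both laws put mass $1-O(\delta)$ on a set where they are proportional. ∎

**Proof of Theorem 1.** The set $\Omega$ is convex. By Proposition 1(b) and Kirszbraun's theorem, there is a map $F$ that equals $\Phi-\mathbb E\Phi(Z)+m$ on $\Omega$ and has $F-\mathrm{id}$ globally $\frac18$-Lipschitz. Both $\mathrm{TV}(q_\alpha,F_\#\gamma)$ and, by (20), $\mathbb EF(Z)-m$ are negligible.

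By Proposition 1(c), almost everywhere on $\Omega$,
$$\|J_F-J_{S_{b(\alpha)}}\|_F\le C(\mu+\varepsilon M+\sqrt D\,\nu)+|b(k)-b(\alpha)|\,\varepsilon r+\|(T_m-T)[z]\|_F.$$
We bound the three terms in $L^2$.

- The first is $O(\varepsilon+\delta)$, by (9).
- Differentiating (4) gives $0\le kb'(k)\le1$. So the second is at most $\varepsilon r|\log(r^2/D)|\le\varepsilon|r^2-D|/\sqrt D$, which is $O(\varepsilon)$.
- The third is at most $3\varepsilon^2|m|=O(\delta)$, by (7).

Off $\Omega$ the difference of Jacobians is at most $\sqrt D$, which contributes negligibly. Lemma 2 therefore gives
$$\mathrm{TV}\big(q_\alpha,(S_{b(\alpha)})_\#\gamma\big)\le C(\varepsilon+\delta).\tag{22}$$
By Lemma 2 and (8), the distance between $(S_b)_\#\gamma$ and $(S_{1/3})_\#\gamma$ is at most $C|b-\frac13|\varepsilon\sqrt D$ plus a negligible term. Lemma 3 completes the proof. ∎

For the pilot estimate of Section 3.3, Proposition 1(a), (9) and (20) give $\mathbb E|\Phi(Z)-Z|^2\le C\varepsilon^2D$. An average of $\lceil N/D\rceil$ draws thus estimates $\mathbb E\Phi(Z)$ with $L^2$ error $O(\delta)$. Apply Lemma 2 conditionally on those draws.

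### 9.2 Test posteriors

For $d\le D$ let $n=4\lfloor N/(4d)\rfloor$, and assume that $n$ exceeds a large constant. Take $\lambda=1$. For each $j\le d$, give $n$ observations the $j$th unit vector as covariate. Give all remaining observations the covariate $0$. In the *skew design* a quarter of the labels in each group are ones. In the *symmetric design* half of them are.

After whitening, the posterior is $P^{\otimes d}$ times a standard Gaussian. Here $P\propto e^{-\psi}$, with $\psi(0)=\psi'(0)=0$, $\psi''(0)=1$ and
$$|\psi^{(j)}|\le C_jn^{1-j/2}\quad(j\ge3),\qquad\psi''(t)\ge\tfrac13\quad(|t|\le c\sqrt n).$$
Put $c_j=\psi^{(j)}(0)$ and let $\varphi$ be the standard normal density. One-dimensional Laplace expansion gives the density of $P$:

- in the skew design, $\varphi(t)(1-c_3t^3/6)$ up to $O(n^{-1})$ in $L^1$, with $c_3\asymp n^{-1/2}$;
- in the symmetric design, $\varphi(t)(1-c_4(t^4-3)/24)$ up to $O(n^{-2})$ in $L^1$, with $|c_4|\asymp n^{-1}$.

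Each moment of $P$ is bounded uniformly in $n$.

At the Hausdorff MAP, $|\psi'(m_j)|=\frac12|\psi'''/\psi''|(m_j)\le Cn^{-1/2}$, so $m_j=O(n^{-1/2})$. In the symmetric design $|\psi'''(t)|\le C|t|/n$, which forces $m=0$. In both designs the leverages in (1) are at most $6/n\le8d/N$, so both posteriors belong to $\mathcal C$.

**A measure of skewness.** For a real random variable $W$ define
$$\Xi(W)=\operatorname{Im}\big[\mathbb Ee^{2iW}\,(\mathbb Ee^{-iW})^2\big].$$
This is invariant under translation and changes sign under reflection. Also $|\Xi(W)-\Xi(W')|\le C\,\mathbb E\min\{1,|W-W'|\}$ for any coupling. In particular $\Xi$ is Lipschitz in total variation.

Let $W\sim P$ in the skew design and $h=O(n^{-1/2})$. For $|t|\le2$, the characteristic function of $W+hW^2$ is
$$\exp\big(-t^2/2+i(h-c_3/2)t+i(c_3/6-h)t^3\big)+O(1/n).$$
The same holds with $c_3=0$ for a standard normal $Z_1$. Therefore
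$$\Xi(W+hW^2)=e^{-3}(c_3-6h)+O(1/n),\qquad\Xi(Z_1+hZ_1^2)=-6e^{-3}h+O(1/n).\tag{23}$$

### 9.3 Theorem 2

The upper bound follows from Theorem 1. Write $\mathcal R$ for the worst-case error. We prove
$$\mathcal R\ge c\min\{1,|1-3b(\alpha)|D/\sqrt N\}-CD^{3/2}/N,\tag{24}$$
$$\mathcal R\ge c\min\{1,D^{3/2}/N\}.\tag{25}$$
If $D^{3/2}\ge N$, then (25) is the required lower bound. Otherwise, add a large multiple of (25) to (24). The last assertion of the theorem then follows from $|1-3b(\alpha)|\asymp\min\{1,|\alpha-\alpha_*|\}$.

**Proof of (24).** Enlarging $C$, we may assume $KD^{3/2}/N\le\delta_0$. Use the skew design with $d=D$, and write $b=b(\alpha)$. By (22), any translate of $\Phi_\#\gamma$ is within $CD^{3/2}/N$ of a translate of $(S_b)_\#\gamma$.

The latter is a product measure. For $|Z_j|\le c\sqrt n$ its $j$th coordinate is a constant plus $Z_j-\frac b2\psi'''(m_j)Z_j^2$, where $\psi'''(m_j)=c_3+O(n^{-3/2})$. By (23), this coordinate has $\Xi=3be^{-3}c_3+O(1/n)$, whereas $P$ has $\Xi=e^{-3}c_3+O(1/n)$. Each marginal is thus at distance at least $c|1-3b|n^{-1/2}-C/n$ from $P$. Now (5) gives (24).

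**Proof of (25).** Use the symmetric design with $d=\lfloor\tau\min\{D,N^{2/3}\}\rfloor$, for a small constant $\tau$ to be chosen. The constants below do not depend on $\tau$. With $\varepsilon^2=8d/N$, condition (10) holds. The map $\Phi$ is odd and $m=0$, so $q_\alpha=\Phi_\#\gamma$. Since $T=0$, (9) gives $\|\nu\|_{L^2}\le C\tau/n$.

For $z\in\Omega$ and $j\le d$, equation (11) reads
$$\mathcal L_\perp u_j=-\kappa\big(\psi'(x_j)-x_j\big)-(\Lambda-\kappa)\psi'(x_j).$$
Proposition 1(a) gives $|x_j|\le C\eta s\sqrt n$. So the right side is bounded by
$$C\kappa\big(|x_j|^3/n+s\nu|x_j|\big)\le C\eta\big(|z_j|+[u_j]\big).$$
Lemma 1 first gives $[u_j]\le|z_j|$, and then $[u_j]\le C(|z_j|^3/n+\nu|z_j|)$. Insert this and $\psi'(t)=t+c_4t^3/6+O(|t|^5/n^2)$ to obtain
$$\mathcal L_\perp u_j=-\kappa s^3c_4z_j^3/6+O\big(|z_j|^5/n^2+\nu|z_j|\big).$$
By (12),
$$\Phi_j(z)=z_j-\tfrac16c_4b_4(k)z_j^3+O\big(|z_j|^5/n^2+\nu|z_j|\big),\qquad b_4(k)=\int_0^1\!\!\int_0^s\frac{\omega(s)}{\omega(\sigma)}\frac{\kappa(\sigma)\sigma^4}{s^2}\,d\sigma\,ds.$$
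The integrand is at most $\sigma/s$, so $0\le b_4\le1/4$. Its logarithmic derivative with respect to $\log k$ is at most $3/2$ in absolute value, so $|kb_4'(k)|\le1$.

Let $\Phi_{\le d}$ be the first $d$ coordinates of $\Phi(Z)$. Let $\Psi$ have the independent coordinates $\Psi_j=Z_j-\frac16c_4b_4(\alpha)Z_j^3$, for $j\le d$. Since $\|\log(r^2/D)\|_{L^2}\le CD^{-1/2}$, the Cauchy–Schwarz inequality gives
$$\mathbb E\min\{1,|\Phi_{\le d}-\Psi|\}\le C\frac{\sqrt d}n\Big(\frac1n+\tau+\frac1{\sqrt D}\Big)+\gamma(\Omega^c).\tag{26}$$

We have $\mathbb EZ_1^3\sin Z_1=2e^{-1/2}$ and $\mathbb E(Z_1^4-3)\cos Z_1=-5e^{-1/2}$. For $W\sim P$ it follows that
$$|\mathbb E\cos W-\mathbb E\cos\Psi_1|=e^{-1/2}|c_4|\Big(\frac5{24}-\frac{b_4(\alpha)}3\Big)+O(n^{-2})\ge\frac cn.$$

Now convert each coordinate $x_j$ independently into a bit with success probability $\frac12+\frac14\cos x_j$. This cannot increase total variation. By (5), the bit strings obtained from $P^{\otimes d}$ and from $\Psi$ are at distance at least $c\sqrt d/n$.

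For fixed inputs $x$ and $y$, the two bit strings have Kullback–Leibler divergence at most $|x-y|^2/3$. So the distance between the strings obtained from $\Phi_{\le d}$ and from $\Psi$ is bounded by (26). Choosing $\tau$ small and then $N_0$ large gives $\mathrm{TV}(q_\alpha,\pi)\ge c\sqrt d/n$. As $\sqrt d/n\asymp d^{3/2}/N$, this proves (25). ∎

### 9.4 Theorem 3

The proof of (24) allowed any translation, and the proof of (25) used none. The lower bound of Theorem 2 therefore holds for $\Phi_\#\gamma$ under any translation rule that does not move it in the symmetric design. The translations used by RLA-B, with or without recentring, are such rules.

Before translation, RLA-B returns $\Phi(\mathrm{Log}^{-1}Z)$. Let $t=\mathrm{TV}((\mathrm{Log}^{-1})_\#\gamma,\gamma)$. If all covariates vanish, then $\pi=\gamma$ and $\Phi=\mathrm{id}$. So the worst-case error is at least $t$.

Suppose $\alpha\ge1$. By (3), $|Z|\le1.05\sqrt D$ implies $|\mathrm{Log}^{-1}Z|\le0.95\sqrt D$. Since $D\ge\sqrt{N_0}$ is large, $t\ge1/2$.

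Suppose $\alpha<1$. Then $1-3b(\alpha)\ge1-3b(1)>0$, so $\Phi_\#\gamma$, translated in the same way as RLA-B, has worst-case error at least a constant $c_1$. It is within $t$ of RLA-B for every posterior. Hence RLA-B has worst-case error at least $\max\{t,c_1-t\}\ge c_1/2$. ∎

### 9.5 Theorem 4

Use the skew design with $d=\min\{D,\lfloor N/n_0\rfloor\}$, for a large constant $n_0$. Then $\sqrt{d/n}\ge\min\{1,D/\sqrt N\}$ for $N\ge N_0$. It suffices to compare the marginals on the first $d$ coordinates.

The Fisher metric is diagonal, with entries $\psi''(x_j)$ for $j\le d$ and ones otherwise. Put $\xi(t)=\int_0^t\sqrt{\psi''}$. The prior bounds $\psi''$ away from zero, so $\xi$ is a diffeomorphism of $\mathbb R$. Applying it to the first $d$ coordinates is a global isometry onto Euclidean space. In these coordinates, RLA-F is Gaussian for every starting point and every Gaussian velocity.

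We have $\xi(t)=t+c_3t^2/4+O(|t|^3/n)$ on all of $\mathbb R$. For $W\sim P$, (23) gives
$$\Xi(W)=e^{-3}c_3+O(1/n),\qquad\Xi(\xi(W))=-\tfrac12e^{-3}c_3+O(1/n).$$

Let $P_1$ be the law of $W$ in case 1 and of $\xi(W)$ in case 2. Any Gaussian $Q$ is invariant under reflection in its mean. By the triangle inequality, $2\,\mathrm{TV}(Q,P_1^{\otimes d})$ is at least the distance between $P_1^{\otimes d}$ and its reflection. That reflection is a product measure whose marginals have the opposite value of $\Xi$. Each marginal is therefore at distance at least $cn^{-1/2}$ from $P_1$. Inequality (5) proves cases 1 and 2.

In case 3 the coordinates are independent translates of $\xi^{-1}(\xi(p_j)+Z_j)$, where $p_j\in\{0,m_j\}$. For $|Z_j|\le n^{1/4}$ this equals
$$\xi(p_j)+Z_j-\tfrac14c_3Z_j^2+O\big((1+|Z_j|^3)/n\big).$$
By (23), each coordinate has $\Xi=\frac32e^{-3}c_3+O(1/n)$, and so is at distance at least $cn^{-1/2}$ from $P$. A last application of (5) completes the proof. ∎
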